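# Lower bounds for deterministic methods for convex constrained monotone nonlinear equations with tree-structured Jacobians of constant width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone $L$-Lipschitz equations in $n$ unknowns that have a solution within distance $R$ of the starting point. The Jacobian has a known block-tree pattern of bounded degree and bounded block size, so a Newton system can be solved in $O(n)$ operations. We prove that deterministic methods nevertheless need more than polylogarithmically many evaluations. With blocks of size at most $585$, reaching residual $\varepsilon=LR/n$ can take $\exp((\log n)^{1/3-o(1)})$ evaluations. For every $\delta\in(0,1)$, with blocks of size $O(1/\delta)$ and $n$ quasi-polynomial in $LR/\varepsilon$, it can take $(LR/\varepsilon)^{\alpha(1-\delta)}$ evaluations. Here $\alpha=2$ on the nonnegative orthant, $\alpha=1$ without constraints, and $\alpha=1/2$ for unconstrained gradient mappings. In the first two cases the method may also evaluate all derivatives. Matrix-free methods attain these three values of $\alpha$.

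**MSC:** 65K05, 65H10, 90C60, 47H05.

**Keywords:** Monotone equations, Convex constraints, Sparse Jacobian, Treewidth, Evaluation complexity.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be monotone and $L$-Lipschitz. We consider the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$

assuming that it has a solution within distance $R$ of the starting point. We count the evaluations needed to find $x\in\Omega$ with $\|F(x)\|\le\varepsilon$.

Solodov and Svaiter [18] introduced hyperplane projection methods for monotone equations, and Wang et al. [19] treated convex constraints. Abubakar, Kumam and Awwal [1] combined the projection step with a three-term conjugate gradient direction and obtained the MSCG method. Their reason for avoiding schemes such as the Levenberg–Marquardt method [7] is the cost of matrices in high dimension.

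However, all nine test equations in [1] have diagonal, bidiagonal or tridiagonal Jacobians, for which matrices are cheap. The same is true whenever small blocks of variables are coupled along a tree of bounded degree. A finite-difference Jacobian then costs $O(1)$ evaluations [2], and block elimination creates no fill-in [17]. One might expect methods that use this structure to be far better than matrix-free methods.

The known results point in both directions. Nemirovsky [12] proved lower bounds for linear operator equations, Park and Ryu [16] for fixed points, Yoon and Ryu [20] for minimax problems, and Jiang and Yoon [6] for higher-order methods. These bounds do not confine the Jacobian to a sparse pattern known to the method. An affine mapping with such a pattern is identified by $O(1)$ evaluations. In the other direction, Dong et al. [3] minimize sums of low-dimensional convex functions with only logarithmically many subgradient calls per summand on average. This suggests that polylogarithmically many evaluations of $F$ might suffice, at least on trees.

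We show that they do not suffice for deterministic methods, even with blocks of absolutely bounded size (Theorem 3.7). We also show that, as the fixed block size increases, the worst-case exponents approach those of matrix-free methods (Theorem 3.8). To our knowledge, these are the first such bounds for patterns of bounded treewidth. The second result uses quasi-polynomial dimension. We make no claim for randomized methods or for banded patterns.

The main device is a switch whose children form an $8\times8$ array. It passes a bit to a hidden row or a hidden column. A row and a column share only one child, so the bit can be amplified without destroying monotonicity, while the position of a child reveals nothing about the bit. Subtrees serve as subroutines that choose the row or column. This makes the number of evaluations much larger than the depth of the tree.

We also use established ideas: resisting oracles [13], monotone networks [10], pointer chasing [15], Fitzpatrick functions [4], and smoothing by infimal convolution in lower bounds [5].

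Section 2 gives the model and the construction. Section 3 proves the lower bounds, Section 4 applies them to matrix-free methods, and Section 5 concludes.

## 2. Preliminaries and construction

Norms are Euclidean, and nonexpansive means $1$-Lipschitz.

**Definition 2.1.** A *tree pattern of width $w$* partitions the coordinates into blocks of size at most $w$, indexed by the vertices of a tree of maximum degree at most $66$. A mapping has this pattern if its components in each block depend only on that block and the adjacent blocks.

Such a Jacobian has treewidth less than $2w$ and at most $67w$ nonzeros in each row and column.

**Lemma 2.2** ([9, 11]).

1. *A nonexpansive mapping from a subset of a Euclidean space into a Euclidean space has a nonexpansive extension to the whole space.*
2. *For a proper closed convex function $\Phi$ and $\lambda>0$, let $\Phi^\lambda(z)=\min_{z'}\{\Phi(z')+\frac\lambda2\|z-z'\|^2\}$. Then $\Phi^\lambda$ is convex, has a $\lambda$-Lipschitz gradient, and satisfies $\Phi^\lambda\le\Phi$. If $\Phi\ge\ell$ with $\ell$ affine, then $\Phi^\lambda\ge\ell-\|\nabla\ell\|^2/(2\lambda)$.*
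3. *For a closed convex cone $C$ with polar $C^\circ$, we have $z_0=P_C(z)$ if and only if $z_0\in C$, $z-z_0\in C^\circ$ and $\langle z_0,z-z_0\rangle=0$.*

We assume the following.

$(A_1)$ $F$ has a zero in $\Omega$ within distance $R$ of a given point $x_0\in\Omega$.

$(A_2)$ $\langle F(x)-F(x'),x-x'\rangle\ge0$ for all $x,x'\in\mathbb R^n$.

$(A_3)$ $F$ is $L$-Lipschitz on $\mathbb R^n$.

$(A_4)$ $F$ has a given tree pattern.

There are three settings.

| Setting | $\Omega$ | Mapping | A query at $x$ returns | $\alpha$ |
|---|---|---|---|---|
| I | $\mathbb R^n_+$ | $F\in C^\infty$ | $F(x)$ and all derivatives at $x$ | $2$ |
| II | $\mathbb R^n$ | $F\in C^\infty$ | $F(x)$ and all derivatives at $x$ | $1$ |
| III | $\mathbb R^n$ | $F=\nabla f$ | $f(x)$ and $F(x)$ | $1/2$ |

No bound is imposed on higher derivatives. A deterministic method knows $\Omega,x_0,L,R,\varepsilon$ and the pattern. It may query anywhere in $\mathbb R^n$ and compute without limit. For every admissible $F$, it must return $x\in\Omega$ with $\|F(x)\|\le\varepsilon$.

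**Parameters.** Fix integers $m\ge2$ and $B$. Constants $C_m$ depend only on $m$. The set of *passwords* is $\mathcal P=\{0,\dots,2^B-1\}^m$.

Let $\kappa$ be the least power of two with $\kappa\ge2^{16}mB^2$. Let $h$ be the largest integer with $\kappa^{h+1}\le2^B$, and assume that $B$ is large enough for $h\ge1$. Choose an integer $S$ with $2\le S\le\kappa^{(m-1)/2}$, and put $K=S^h$. Then

$$K+1\le K^2\le2^{(m-1)B}. \tag{2.1}$$

A *program* is either an atom or an expression $M=M_1\triangleright M_2$ formed from two programs. An atom has length $|M|=1$, rank $r(M)=0$ and scale $s(M)=32$. Otherwise

$$|M|=|M_1|+|M_2|,\qquad r(M)=\max\{r(M_1)+1,r(M_2)\},\qquad s(M)=\kappa s(M_1).$$

Let $M^0$ be an atom, and let $M^{i+1}=M^i\triangleright(M^i\triangleright(\cdots\triangleright M^i))$, with $S$ copies of $M^i$. Then $M^h$ has length $K$ and rank $h$. The scales of its subprograms are powers of two between $32$ and $32\kappa^h\le2^B$.

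A *digit* is one of the sixteen vectors $(i/32)e_1\in\mathbb R^m$, $0\le i\le15$. We identify the digits with the pairs $(c_0,l)\in\{0,1\}\times\{1,\dots,8\}$.

**Construction 2.3 (the network of a program).** The network $N(M)$ is a tree hanging from a top edge. It receives a password and returns a vector in the unit ball of $\mathbb R^m$.

**Step 0.** For an atom, the top edge ends in a *leaf*. A leaf is either empty or stores one pair $(p,y)$ with $p\in\mathcal P$ and $\|y\|\le1$. It returns $y$ if it receives the stored password $p$, and returns $0$ otherwise.

**Step 1.** For $M=M_1\triangleright M_2$, form a list of vectors $u_0,\dots,u_{\nu-1}\in\mathbb R^{m+1}$. Write $e=e_{m+1}$. For each $1\le k\le m$ and $0\le i<B$, put $z=s(M_2)2^i$ and append the group

$$4e;\qquad 4e,\ 8e,\ \dots,\ (z/2)e;\qquad z(e_k-e).$$

The first index of each group is called *initial*. A group has $\log_2z$ members, so $\nu\le2mB^2$.

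**Step 2.** Below the top edge place a complete $64$-ary tree of *switches*, with depths $0,\dots,\nu-1$. Arrange the $64$ children of each switch in an $8\times8$ array. The $64^\nu$ children at the bottom are copies of $N(M_2)$. Give every switch one further child, a copy of $N(M_1)$, called its *call*.

**Step 3.** A switch of depth $j$ receives a pair $(p,\xi)$ with $\xi\in\mathbb R^{m+1}$. At depth zero, $p$ is the password of the network and $\xi=0$.

The switch sends $p$ to its call, which must return a digit $(c_0,l)$. If $j$ is initial, put $c=c_0$. Otherwise put $c=1$ if $\xi_{m+1}\ne0$, and $c=0$ if $\xi_{m+1}=0$.

The switch sends $(p,\xi+cu_j)$ to row $l$ if $c=0$, and to column $l$ if $c=1$. It returns the mean of the eight vectors returned by these children. At the bottom the register $\xi$ has the form $(s(M_2)p',0)$, and the copy of $N(M_2)$ receives only $p'$. The binary digits of $p'$ are the bits $c_0$ read at the initial depths.

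**Step 4.** In $N(M^h)$ give the top edge weight $1$. If the edge above a switch has weight $\omega$, its array edges have weight $\omega/8$ and its call edge has weight $\gamma\omega$, where $\gamma=2^{14}$.

**Step 5.** Each edge carries a downward vector $a$ and an upward vector $b$. On an unused edge both are zero. A used edge of weight $\omega$ that enters a depth-$j$ switch of $N(M)$, sends $(p,\xi)$ and returns $y$ has

$$a=\sqrt\omega\,(\theta,1+t),\qquad b=\sqrt\omega\,(y,1-t),$$

where

$$\theta=\big(s(M)\sqrt{1-j/\nu}\;p,\ \xi\big),\qquad 4t=\|y\|^2-\|\theta\|^2.$$

For a used edge that enters a leaf, put $\theta=32p$, $\Gamma=32\cdot2^B\sqrt m$ and $a_p=(32p,\Gamma)$, and set

$$a=\sqrt\omega\,a_p,\qquad b=\sqrt\omega\,\big(y,\sqrt{\|a_p\|^2-\|y\|^2}\big).$$

An execution is *valid* if every call that it uses returns a digit.

**Remark 2.4.** Write $\Delta$ for the difference between two states of an edge, and put $E=\|\Delta a\|^2-\|\Delta b\|^2$. If either state is unused, then $E=0$, because $\|a\|=\|b\|$ in every state. If both are used, then

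$$E\le\omega\big(\|\Delta\theta\|^2-\|\Delta y\|^2\big), \tag{2.2}$$

with equality on edges that enter switches.

**Remark 2.5.** The total weight $W(M)$ of the used edges is $1$ for an atom. Otherwise

$$W(M)=\nu(1+\gamma W(M_1))+W(M_2)\le\kappa W(M_1)+W(M_2).$$

Hence $W(M)\le|M|\kappa^{r(M)}$. Also $\|\theta\|\le C_m2^{2B}$ on every edge. We can therefore fix

$$R_0^2=C_mK2^{9B}$$

so that $1+\sum_{\rm edges}(\|a\|^2+\|b\|^2)\le R_0^2$ in every valid execution of $N(M^h)$.

The expression $M^h$ has nesting depth at most $Sh$, and each nesting multiplies the number of edges by at most $3\cdot64^\nu$. Thus the logarithm of the number of edges is at most $C_mShB^2$.

## 3. Complexity analysis

We first realize the network by nonexpansive mappings. The inputs of a vertex are $a$ on the edge above it and $b$ on the edges below it. The other vectors on these edges are its outputs.

**Lemma 3.1.** *Every switch has a nonexpansive mapping, independent of the leaf contents, that sends its inputs to its outputs in every valid execution.*

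*Proof.* Consider the following local states of a switch of depth $j$. One is the unused state. The others are specified by a password $p$, a possible register value $\xi$, a digit $d$, and eight returned vectors $y_i$ in the unit ball, with mean $y$. By Lemma 2.2(1), it suffices to prove that any two states satisfy

$$E_{\rm above}\ge\sum E_{\rm below}.$$

This inequality also shows that the inputs determine the outputs. Both sides vanish if one state is unused, so suppose that both are used.

Apply (2.2) and divide by the weight above the switch. At most eight array children are used in both states, and $s(M)^2/\nu\ge\gamma s(M_1)^2$. Hence the terms in $\|\Delta p\|^2$ satisfy the required inequality. Put

$$D=\|\Delta\xi\|^2+\gamma\|\Delta d\|^2,\qquad \xi^+=\xi+cu_j.$$

It remains to prove

$$D-\|\Delta y\|^2\ge\frac18\sum_{i\text{ used in both}}\big(\|\Delta\xi^+\|^2-\|\Delta y_i\|^2\big). \tag{3.1}$$

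This includes the bottom switches, where $\|\Delta\xi^+\|=s(M_2)\|\Delta p'\|$.

If the states use the same row or the same column, then $\Delta\xi^+=\Delta\xi$. Inequality (3.1) follows from convexity of the squared norm.

Otherwise the states share at most one child. At a non-initial depth, $\xi_{m+1}$ is either $0$ or a fixed number $z_j\ge4$, and $\|u_j\|^2\le2z_j^2$. At an initial depth, $\|u_j\|^2=16$. Distinct digits satisfy $\gamma\|\Delta d\|^2\ge16$. It follows that $D\ge16$, and that $\|u_j\|^2\le2D$ whenever the two values of $c$ differ. Thus $\|\Delta\xi^+\|^2\le6D$, and the right side of (3.1) is at most

$$3D/4\le D-4\le D-\|\Delta y\|^2. \qquad\blacksquare$$

Next we define the leaf mappings. Put $\beta=2/\Gamma$. Distinct passwords satisfy

$$\sin\angle(a_p,a_{p'})\ge\frac{32\,\Gamma}{\|a_p\|\|a_{p'}\|}\ge8\beta. \tag{3.2}$$

An empty leaf, or a leaf that stores $y=0$, has the mapping $Q_0(a)=\|a\|e$. A leaf that stores $(p,y)$ with $y\ne0$ has $Q(0)=0$ and

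$$Q(a)=\|a\|\Big(\frac y{\|y\|}\sin\varphi(a),\ \cos\varphi(a)\Big),\qquad
\varphi(a)=\Big(\arcsin\frac{\|y\|}{\|a_p\|}-\angle(a,a_p)\Big)_+.$$

Here $0\le\varphi<\beta$, and $Q(a)=Q_0(a)$ unless $\angle(a,a_p)<\beta$. By (3.2), $Q$ reproduces the states of Step 5. It preserves norms and does not increase angles, so it is nonexpansive and $\langle Qa,Qa'\rangle\ge\langle a,a'\rangle$.

**The mappings in settings I and II.** The variables are the vectors $a,b$ on all edges and one scalar $\zeta$. Let $y(x)$ denote the first $m$ coordinates of $b$ on the top edge. Put

$$\rho=\frac{2^{-B}}{8\sqrt m},\qquad\eta=\frac\rho8,\qquad\tau=\frac{\eta^2}{R_0^2}.$$

For password $0$ and a returned vector of norm $1/2$, the downward vector on the top edge is a fixed vector $a^\circ$. Given $y^*$ with $\|y^*\|=1/2$, add a root above the top edge. It outputs $a^\circ$ on that edge, and its output for $\zeta$ is

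$$\psi(y(x))=\tfrac12\big(\rho-\|y(x)-y^*\|\big)_+-\rho/4.$$

Every variable is an output of exactly one vertex. Every variable other than $\zeta$ is also an input of exactly one vertex. The vertex mappings therefore form a nonexpansive mapping $T:\mathbb R^n\to\mathbb R^n$.

To smooth $T$, first precompose each leaf mapping with the nonexpansive mapping $a\mapsto(1-\sigma/\|a\|)_+a$. Then convolve every vertex mapping with a smooth probability kernel supported in the ball of radius $\sigma\beta/8$. The result $\widetilde T$ is nonexpansive and $C^\infty$. Fix $0<\sigma<\rho$, independently of the leaf contents and $y^*$, so that

$$\sup_x\|\widetilde T(x)-T(x)\|\le\eta^2/(2R_0).$$

Define

$$F(x)=(1+\tau)x-\widetilde T(x). \tag{3.3}$$

This mapping is strongly monotone and $3$-Lipschitz.

**The mapping in setting III.** Omit $\zeta$. If a switch or the root $v$ has the unsmoothed mapping $G_v$, define a function of its input $z$ and output $z'$ by

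$$\Phi_v(z,z')=\sup_u\Big\{\langle z,u\rangle-\langle z',G_vu\rangle-\tfrac12\big(\|u\|^2-\|G_vu\|^2\big)\Big\}. \tag{3.4}$$

This is a form of the Fitzpatrick function [4]. The expression in braces equals

$$\tfrac12\big(\|z\|^2-\|z'\|^2\big)+\tfrac12\big(\|z'-G_vu\|^2-\|z-u\|^2\big).$$

Therefore $\Phi_v(z,z')=\frac12(\|z\|^2-\|z'\|^2)$ on the graph of $G_v$. At the root, $\Phi_v(z,z')=\frac12\|z\|^2-\langle z',a^\circ\rangle+\frac12\|a^\circ\|^2$.

For a leaf with mapping $Q$, let $\Phi_v$ be the indicator function of the cone $C(Q)$ polar to

$$\mathcal N(Q)=\{(u,-Qu):\|u\|=1\}\cup\{(u\cos2\beta,-u'):\|u\|=\|u'\|=1,\ \angle(u',e)\le\beta\}.$$

The cone contains the graph of $Q$, because $Q$ does not decrease inner products and its values lie within angle $\beta$ of $e$. Since $Q$ is positively homogeneous and preserves norms, this $\Phi_v$ also majorizes all the affine functions in (3.4). It also equals $\frac12(\|z\|^2-\|z'\|^2)$ on the graph.

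Put $\lambda=1/\tau$ and

$$f(x)=\Phi_{\rm root}+\sum_{v\ne{\rm root}}\Phi_v^\lambda+\frac\tau2\|x\|^2,\qquad F=\nabla f, \tag{3.5}$$

where each term is evaluated at the variables of its vertex. The function $f$ is $\tau$-strongly convex. Each variable belongs to two vertices, so $F$ is $4\lambda$-Lipschitz.

**Remark 3.2.** Let the block of a switch or of the root consist of the variables on the edges below it, with $\zeta$ in the root block. All variables of a vertex lie in its own block and that of its parent. Hence (3.3) and (3.5) have a tree pattern of width $65(3m+3)=195(m+1)$. The pattern does not depend on the leaf contents or on $y^*$.

**Lemma 3.3.** *For each query and each leaf, one can specify at most $2m+3$ passwords, called touched, with the following property. Storing a pair $(p,y)$ with $p$ untouched gives the same answer as leaving the leaf empty.*

*Proof.* In settings I and II, let $a$ be the input of the leaf at the query point. Call $p$ touched if $a\ne0$ and $\angle(a,a_p)<2\beta$. By (3.2) there is at most one such $p$.

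Suppose that $p$ is untouched and $\|a'-a\|\le\sigma\beta/4$. Then either $\|a'\|\le\sigma$, or $\angle(a',a)\le\beta$ and hence $\angle(a',a_p)\ge\beta$. In both cases the two precomposed leaf mappings agree at $a'$. Their convolutions therefore agree near $a$.

In setting III, the leaf contributes $\frac\lambda2\operatorname{dist}^2(\cdot,C(Q))$. It suffices to preserve the projection onto the cone. Let $q$ be the query restricted to the leaf's variables, and let $q_0=(z,z')$ be its projection onto $C(Q_0)$.

The set $\mathcal N(Q_0)$ is compact and its last coordinates are at most $-\cos\beta$, so its conic hull is closed. By Carathéodory's theorem, $q-q_0$ is a nonnegative combination of at most $2m+2$ of its elements. Call $p$ touched if $a_p$ is within angle $3\beta$ of the first component of one of these elements, or of $z$ when $z\ne0$. By (3.2), at most $2m+3$ passwords are touched.

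If $p$ is untouched, these elements also belong to $\mathcal N(Q)$, so $q-q_0\in C(Q)^\circ$. If $q_0\notin C(Q)$, then some unit vector $u$ within angle $\beta$ of $a_p$ satisfies

$$\langle z,u\rangle>\langle z',Qu\rangle\ge\|z\|\cos2\beta.$$

This forces $z\ne0$ and $\angle(z,a_p)<3\beta$, a contradiction. Lemma 2.2(3) now gives $q_0=P_{C(Q)}(q)$. $\blacksquare$

**Lemma 3.4.** *Let a deterministic method produce points $x^1,\dots,x^K$, each after receiving the answers at the earlier points. There are leaf contents and a vector $y^*$ of norm $1/2$ such that:*

1. *the execution of $N(M^h)$ on password $0$ is valid and returns $y^*$;*
2. *on the resulting mapping $F$, the method's points satisfy $\|y(x^t)-y^*\|\ge2\rho$ for all $t$.*

*Proof.* Extend the method arbitrarily to answer sequences on which it is undefined.

*The schedule.* Assign to each copy of $N(M)$ an interval of $|M|$ rounds. The whole network has $\{1,\dots,K\}$. For $M=M_1\triangleright M_2$, all calls have the first $|M_1|$ rounds of the interval, and all copies of $N(M_2)$ have the rest. Each leaf then has a single round.

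In round $t$, the adversary sees $x^t$, fixes the contents of the leaves of round $t$, and answers. In its answer it treats undecided leaves as empty and replaces $\psi$ by the constant $-\rho/4$. It never stores a password that an earlier query has touched at that leaf. By Lemma 3.3, later choices of leaf contents preserve earlier answers.

*The adversary.* We define recursively how to *play* a copy of a network with a password $p$. At the start of its last round, a play has a list of *terminal leaves*. Each has a password and a share, and the shares sum to one. However these leaves are filled, the copy executes validly on $p$ and returns the corresponding weighted mean of their returns. The *loss* is the total share of terminal leaves whose passwords were touched there before their round.

For an atom, the leaf itself is terminal, with password $p$.

For $M_1\triangleright M_2$, first play all the calls of its switches simultaneously, with password $p$. In their last round, declare a call *bad* if its loss exceeds $1/2$. Leave the terminal leaves of a bad call empty, so that it returns the digit $0$. For every other call, draw an independent uniform digit $d$. At each of its untouched terminal leaves, store that leaf's password and the vector $d/(1-\text{loss})$. This vector has norm at most one, and the call returns exactly $d$.

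These digits determine the $8^\nu$ used copies of $N(M_2)$ and their passwords. Play those copies simultaneously. Their terminal leaves, with shares multiplied by $8^{-\nu}$, are the terminal leaves of the whole play. Leaves that are never played stay empty.

*The expected loss.* For a leaf $N$, let $g_N(p)$ be $1$ if $p$ was touched there before its round, and $0$ otherwise. For a copy $N$ of $N(M_1\triangleright M_2)$, put

$$g_N(p)=2\sum_{j=0}^{\nu-1}64^{-j}\sum_{N'\text{ a call at depth }j}g_{N'}(p).$$

The function $g_N$ depends only on queries made before the first round of $N$. Since $2\nu\le\kappa$, induction gives

$$\frac1{|\mathcal P|}\sum_pg_N(p)\le\pi_M:=\frac{(2m+3)K\kappa^{r(M)}}{2^{mB}} \tag{3.6}$$

for each copy $N$ of $N(M)$.

We claim that, conditionally on all draws before its first round, a play of $N$ with password $p$ satisfies

$$\mathbb E[\text{loss}]\le g_N(p)+(|M|-1)\pi_M. \tag{3.7}$$

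For an atom this is immediate. For $M=M_1\triangleright M_2$, let $t$ be the last round of the calls, and first condition on all draws before round $t$. This fixes $x^1,\dots,x^t$, the set of bad calls, and the functions $g_{N''}$ for all copies $N''$ of $N(M_2)$.

Follow a random path through the switches, choosing one of the eight used children uniformly at each step. The loss of $N$ is the average, over this path, of the loss of the copy $N''$ at its end.

Compare this with the experiment in which bad calls also return independent uniform digits. In that experiment the next child is uniform in the $8\times8$ array, whichever value $c$ has. Thus the path is uniform, and the new password $p'$ is uniform and independent of the path.

The two experiments can be coupled to agree unless this uniform path meets a bad call. On that event we bound the loss by one. Otherwise we use the induction hypothesis for $M_2$, followed by (3.6). The conditional expected loss is therefore at most

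$$\sum_j64^{-j}\,\#\{\text{bad calls at depth }j\}+|M_2|\pi_{M_2}.$$

Now condition only on the draws before the first round of $N$. Markov's inequality and the induction hypothesis show that a call $N'$ is bad with probability at most $2g_{N'}(p)+2(|M_1|-1)\pi_{M_1}$. Hence

$$\mathbb E[\text{loss}]\le g_N(p)+2\nu(|M_1|-1)\pi_{M_1}+|M_2|\pi_{M_2}.$$

Since $2\nu\pi_{M_1}\le\pi_M$ and $\pi_{M_2}\le\pi_M$, this proves (3.7).

*The last round.* Play the whole network with password $0$. No query precedes its first round, so its function $g_N$ vanishes. By (2.1) and (3.7), its expected loss is at most $(2m+3)/\kappa<1/2$. Fix draws for which the loss is at most $1/2$. This fixes $x^1,\dots,x^K$.

The sphere of radius $1/2$ in $\mathbb R^m$ contains $2^{(m-1)B}\ge K+1$ points at mutual distances at least $4\rho$. Indeed, their first $m-1$ coordinates may be taken from $4\rho\{0,\dots,2^B-1\}^{m-1}$. One of these points, $y^*$, is at distance at least $2\rho$ from every $y(x^t)$.

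At each untouched terminal leaf, store its password and $y^*/(1-\text{loss})$. The network then returns $y^*$. The smoothed function $\psi$ equals $-\rho/4$ near every $y(x^t)$, so all answers agree with the final mapping $F$. $\blacksquare$

**Lemma 3.5.** *Suppose that the execution on password $0$ is valid and returns $y^*$, with $\|y^*\|=1/2$. Then the unique zero $\bar x$ of (3.3), or of (3.5), satisfies $\|\bar x\|\le4R_0$. For (3.3) it also satisfies $\bar\zeta\ge0$. In both cases,*

$$\|F(x)\|\le\frac{\eta^2}{2R_0}\quad\Longrightarrow\quad\|y(x)-y^*\|\le2\eta. \tag{3.8}$$

*Proof.* Let $x^*$ consist of the edge states of the execution, together with $\zeta^*=\rho/4=2\eta$ when $\zeta$ is present. Then $\|x^*\|\le R_0$, and $x^*$ lies on the graph of every unsmoothed vertex mapping. Let $x$ satisfy the hypothesis of (3.8).

For (3.3), put $D=\|x-x^*\|$ and $H^2=\|y(x)-y^*\|^2+|\zeta-\zeta^*|^2$. The root mapping is $\frac12$-Lipschitz and $\zeta$ is not an input, so $\|Tx-x^*\|^2\le D^2-\frac34H^2$. Consequently

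$$\langle x-Tx,x-x^*\rangle\ge\tfrac38H^2.$$

Also $\langle x,x-x^*\rangle\ge\frac12(D^2-R_0^2)$ and $\|(1+\tau)x-Tx\|\le\eta^2/R_0$. These inequalities give

$$\frac38H^2+\frac\tau2(D^2-R_0^2)\le\frac{\eta^2}{R_0}D\le\frac\tau4D^2+\eta^2.$$

Thus $H\le2\eta$ and $D\le\sqrt6R_0$. This proves (3.8), and taking $x=\bar x$ proves the other assertions.

For (3.5), let $\ell_v$ be the affine function in (3.4) with $u$ equal to the input of $v$ in $x^*$. Each variable occurs once as an input and once as an output. Hence $\sum_v\ell_v\equiv0$, and $\sum_v\Phi_v=0$ at $x^*$. At the root, $\Phi_v-\ell_v\ge\frac12\|y(x)-y^*\|^2$. Since $\sum_v\|\nabla\ell_v\|^2\le2R_0^2$, Lemma 2.2(2) gives

$$f(x^*)\le\tfrac12\eta^2,\qquad f(x)\ge\tfrac12\|y(x)-y^*\|^2+\tfrac\tau2\|x\|^2-\eta^2.$$

By strong convexity, $f(x)\le f(x^*)+\|F(x)\|^2/(2\tau)\le\eta^2$. Therefore $\|y(x)-y^*\|^2+\tau\|x\|^2\le4\eta^2$, which proves both assertions. $\blacksquare$

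**Lemma 3.6.** *In each setting, if $(LR/\varepsilon)^\alpha\ge C_mK2^{11B}$, there are a starting point and a tree pattern of width $195(m+1)$, with $\log n\le C_mShB^2$, for which every deterministic method needs at least $K$ queries in the worst case.*

*Proof.* Suppose that a method makes at most $K-1$ queries. Pad them to exactly $K-1$, regard its output as $x^K$, and apply Lemma 3.4. We first use particular constants $L',R',\varepsilon'$.

In settings II and III, take $x_0=0$, $R'=4R_0$ and $\varepsilon'=\eta^2/(2R_0)$. Take $L'=3$ and $L'=4R_0^2/\eta^2$, respectively. By Lemma 3.5 the instance is admissible. Since $2\rho>2\eta$, the same lemma gives $\|F(x^K)\|>\varepsilon'$.

In setting I, take $x_0=0$ and the translated orthant on which $\zeta\ge0$ and all other coordinates are at least $-4R_0$. It contains $\bar x$ by Lemma 3.5. If $x^K$ is feasible, the $\zeta$-component of $F(x^K)$ equals

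$$(1+\tau)\zeta+\rho/4\ge2\eta.$$

So the method fails with $L'=3$, $R'=4R_0$ and $\varepsilon'=\eta$. A translation turns the feasible set into $\mathbb R^n_+$.

In all three settings,

$$(L'R'/\varepsilon')^\alpha\le144R_0^2/\eta^2\le C_mK2^{11B}.$$

Finally, replace $F(x)$ by $\frac{LR}{L'R'}F(R'x/R)$ and rescale the starting point. This gives the prescribed constants $L$ and $R$. The residual threshold becomes $\varepsilon'LR/(L'R')\ge\varepsilon$. The width and dimension follow from Remarks 3.2 and 2.5. $\blacksquare$

**Theorem 3.7.** *There is an absolute constant $c>0$ with the following property. In each of the settings I–III, for all sufficiently large $n$ and all $LR/\varepsilon\ge n$, there are a starting point and a tree pattern of width $585$ on $n$ variables for which every deterministic method needs at least*

$$\exp\left(c\,\frac{(\log n)^{1/3}}{(\log\log n)^{2/3}}\right)$$

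*queries on some mapping satisfying $(A_1)$–$(A_4)$. In particular, no bound polynomial in $\log(nLR/\varepsilon)$ is possible for deterministic methods.*

*Proof.* Take $m=S=2$. Then $h=\Theta(B/\log B)$ and $K=2^h$, and the logarithm of the dimension is $O(B^3/\log B)$. Choose

$$B=\lfloor c_1(\log n\,\log\log n)^{1/3}\rfloor,$$

with $c_1>0$ small enough that the dimension is at most $n$. Pad to dimension $n$ with independent equations $Lx_i=0$, started at zero and arranged in a path attached to the root.

For large $n$ we have $C_2K2^{11B}\le\sqrt n\le(LR/\varepsilon)^\alpha$. Lemma 3.6 gives the lower bound $2^h$, which has the stated form. $\blacksquare$

**Theorem 3.8.** *Let $\delta\in(0,1)$. In each of the settings I–III, for all sufficiently large $LR/\varepsilon$, there are a starting point and a tree pattern of width $O(1/\delta)$, in dimension*

$$n\le\exp\big((\log(LR/\varepsilon))^{O(1/\delta)}\big),$$

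*for which every deterministic method needs at least $(LR/\varepsilon)^{\alpha(1-\delta)}$ queries on some mapping satisfying $(A_1)$–$(A_4)$.*

*Proof.* Choose an odd $m\ge3$ with $m=O(1/\delta)$ and $22/(m+21)<\delta$. Take $S=\kappa^{(m-1)/2}$. By the choice of $h$,

$$(2^B/\kappa^2)^{(m-1)/2}\le K\le2^{(m-1)B/2}.$$

Let $B$ be the largest integer with $C_m2^{(m+21)B/2}\le(LR/\varepsilon)^\alpha$. Then Lemma 3.6 applies. Since $\kappa=O(mB^2)$,

$$\frac{\log K}{\alpha\log(LR/\varepsilon)}\longrightarrow\frac{m-1}{m+21}>1-\delta$$

as $LR/\varepsilon\to\infty$. Finally, $\log n\le C_mB^{m+2}$ and $B=O(\log(LR/\varepsilon))$. $\blacksquare$

## 4. Some applications

### 4.1. Conjugate gradient projection methods

We use notation local to this subsection, with $F_k=F(x_k)$. The MSCG method [1] has parameters $\bar t,r,\sigma>0$, $0<\varrho<1$ and $0<\mu<2$. Its directions are $d_0=-F_0$ and

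$$d_k=-F_k+\frac{\langle F_k,v\rangle d_{k-1}-\langle F_k,d_{k-1}\rangle v}{\langle d_{k-1},v\rangle},$$

where

$$u=F_k-F_{k-1}+r(x_k-x_{k-1}),\qquad v=u+\Big(1+\frac{(-\langle d_{k-1},u\rangle)_+}{\|d_{k-1}\|^2}\Big)d_{k-1}.$$

It takes the largest $t_k\in\{\bar t,\bar t\varrho,\bar t\varrho^2,\dots\}$ for which $z_k=x_k+t_kd_k$ satisfies $-\langle F(z_k),d_k\rangle\ge\sigma t_k\|d_k\|^2$. It then sets

$$x_{k+1}=P_\Omega\Big(x_k-\mu\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}F(z_k)\Big).$$

The next estimate is a routine quantitative form of the analysis in [1].

**Proposition 4.1.** *Under $(A_1)$–$(A_3)$, MSCG with fixed parameters, applied to $F/L$, reaches $\|F(x_k)\|\le\varepsilon$ within $O(1+(LR/\varepsilon)^2)$ evaluations.*

*Proof.* Normalize to $L=1$. The definitions give $\langle F_k,d_k\rangle=-\|F_k\|^2$ and $\langle d_{k-1},v\rangle\ge\|d_{k-1}\|^2$. Nonexpansiveness of $P_\Omega$ gives $\|x_k-x_{k-1}\|\le2\bar t\|d_{k-1}\|$, so $\|v\|=O(\|d_{k-1}\|)$. Hence $\|F_k\|\le\|d_k\|\le C\|F_k\|$.

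Every trial step of size at most $1/((1+\sigma)C^2)$ is accepted. Thus $t_k\ge t_{\min}>0$, and each iteration uses $O(1)$ evaluations. Moreover,

$$\|F(z_k)\|\le(1+1/t_{\min})\|x_k-z_k\|,\qquad\langle F(z_k),x_k-z_k\rangle\ge\sigma\|x_k-z_k\|^2.$$

For a solution $\bar x$, monotonicity and the projection step yield

$$\|x_k-\bar x\|^2-\|x_{k+1}-\bar x\|^2\ge\mu(2-\mu)\frac{\langle F(z_k),x_k-z_k\rangle^2}{\|F(z_k)\|^2}\ge c\|F_k\|^2.$$

Summing over $k$ proves the bound. $\blacksquare$

### 4.2. Optimality of the matrix-free exponents

In setting II, the extra anchored gradient method [20] needs $O(LR/\varepsilon)$ evaluations. In setting III, Nesterov's method [14] followed by the method of Kim and Fessler [8] needs $O(\sqrt{LR/\varepsilon})$ evaluations. Like MSCG, these methods ignore the pattern.

**Corollary 4.2.** *In each setting, $\alpha$ is the least exponent $q$ with the following property: for every width $w$, some deterministic method solves all problems satisfying $(A_1)$–$(A_4)$ with $LR/\varepsilon\ge1$ in*

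$$C_w\,(\log(n+2))^{C_w}\,(LR/\varepsilon)^q$$

*queries, where $C_w$ depends only on $w$.*

*Proof.* The methods above attain $q=\alpha$. If $q<\alpha$, choose $\delta$ with $\alpha(1-\delta)>q$ and apply Theorem 3.8. There $\log n$ is polylogarithmic in $LR/\varepsilon$, so the proposed bound fails for large $LR/\varepsilon$. $\blacksquare$

In settings I and II, the corollary covers deterministic Newton, quasi-Newton, trust-region and Levenberg–Marquardt methods, even when they use exact Jacobians.

## 5. Conclusions

A tree pattern of constant width makes Jacobians cheap to form and to factorize. Under monotonicity and Lipschitz continuity alone, it still does not let deterministic methods reach high accuracy in polylogarithmically many evaluations. Taken over all fixed widths, the optimal deterministic exponents are those of matrix-free methods, and MSCG attains the optimal exponent on the orthant.

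Our adversary chooses the mapping after seeing the queries, so the proof does not cover randomized methods. It also relies on branching and gives no such bound for banded Jacobians. We have not determined whether the exponent $1/3$ in Theorem 3.7 is sharp.
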